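\documentclass[12pt, letterpaper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tQ}{\widetilde{\mathcal{Q}}}

\begin{document}
\begin{frontmatter}
\title{An elementary proof of the robust reformulation of the distributionally robust shortest path problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this note we revisit the distributionally robust shortest path problem (DRSPP) of Ketkov, Prokopyev and Burashnikov. Its ambiguity set combines linear constraints on the expected arc costs with bounds on the probabilities of intervals. Their main theorem replaces DRSPP by a robust problem over a polytope that is computable in polynomial time. The original argument rests on strong duality for moment problems and on the polynomial solvability of linear programming. We give a proof that uses neither. The equivalence follows by taking mixtures and products of distributions, and the polytope is read off from shortest path distances in small auxiliary networks. The two regularity assumptions of the original proof are not needed, and the problem without expectation constraints is solved in strongly polynomial time.
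\end{abstract}

\begin{keyword}
shortest path problem; distributionally robust optimization; difference constraints; polyhedral uncertainty
\end{keyword}
\end{frontmatter}

\section{Introduction} \label{sec: intro}
The \textit{shortest path problem} asks for a cheapest route between two nodes of a directed network. When the arc costs are known, it is solved by the classical algorithms of Dijkstra and Bellman--Ford \cite{Dijkstra1959, Bellman1958}.

When the costs are uncertain, the model depends on what the decision-maker knows. \textit{Robust optimization} guards against every cost vector in a given set \cite{Bertsimas2003, Yu1998}, and \textit{stochastic programming} works with one given distribution. \textit{Distributionally robust optimization} lies between the two: it guards against every distribution in an \textit{ambiguity set} \cite{Wiesemann2014, Kuhn2024}. This note concerns a model of the third kind that reduces exactly to one of the first kind.

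\subsection{Related literature} \label{subsec: literature}
Shortest paths have been studied under moment-based \cite{Cheng2016} and Wasserstein \cite{Wang2019} ambiguity sets. Ketkov~et~al.~\cite{Ketkov2021}, building on Wiesemann~et~al.~\cite{Wiesemann2014}, instead bound the probability that each arc cost falls in each of several intervals. They couple the arcs by linear constraints on the expected costs. A multi-stage version is considered in \cite{Ketkov2023}.

Three theorems are proved in \cite{Ketkov2021}. (\textit{i})~Without expectation constraints the problem is polynomially solvable. (\textit{ii})~In general it is equivalent to a robust shortest path problem over an efficiently computable polytope; this is the main result. (\textit{iii})~Consequently, it has a linear mixed-integer programming (MIP) formulation.

The proof in \cite{Ketkov2021}, which is the only one known to us, applies strong duality for moment problems \cite{Shapiro2001} three times: to the largest mean of an arc cost, to the smallest mean, and to the existence of a distribution with a prescribed mean. The resulting semi-infinite constraints are reduced to finitely many. A second dualization then gives a linear program for the extreme mean, and a case analysis on a dual multiplier settles the existence question. Tian and Zeng \cite{Tian2026} have recently advocated a primal treatment of distributionally robust problems, with general decomposition algorithms as the goal.

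The tools that we use are standard. It is folklore that a linear objective sees only the means of an ambiguity set, and that mixing makes the set of means convex. Bounding a mean by the edges of a band for the distribution function goes back at least to Anderson \cite{Anderson1969}; see also the conservative completions of \cite{LearnedMiller2019} and the probability boxes of \cite{Utkin2009}. The network structure of constraints on consecutive sums was exploited by Veinott and Wagner \cite{Veinott1962}. Finally, distances are known to give the least and greatest solutions of a system of difference constraints; see Dechter~et~al.~\cite{Dechter1991}. We reprove the instances of these facts that we need.

\subsection{The approach and contribution of this note} \label{subsec: contribution}
Our contribution is to show that these tools replace all of the moment duality and the linear programming algorithm. The key observation is that the probability of an interval is a \textit{difference of two tail probabilities}. Hence, however the intervals overlap, there is one feasible vector of tail probabilities that is largest in every coordinate, and one that is smallest. The mean increases with the tail probabilities, so no optimization problem remains to be solved. By comparison, discretizing the distribution directly would avoid moment duality, but would still leave a linear program for each bound.

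Our Theorems \ref{theorem1}--\ref{theorem3} carry the same numbers as their counterparts in \cite{Ketkov2021}. The note is organized as follows:
\begin{itemize}
\item Section \ref{sec: problem} states the model.
\item Section \ref{sec: without} describes the attainable means, gives a formula for their extremes, and solves the problem without expectation constraints in strongly polynomial time.
\item Section \ref{sec: general} proves the robust and MIP reformulations. It also covers the case in which the extreme means are not attained, which can occur under the assumptions of \cite{Ketkov2021}.
\item Section \ref{sec: conclusion} discusses the scope of the argument.
\end{itemize}
The only results quoted in the proofs are the running times of the Bellman--Ford and Dijkstra algorithms and, for Theorem \ref{theorem3} alone, finite linear programming duality.

\medskip
\noindent\textbf{Notation.} We largely follow \cite{Ketkov2021}. The set of probability distributions on $\R^n$ is $\mathcal{Q}_0(\R^n)$, and $\Q_a$ is the marginal of $\Q$ for arc $a$. Vector inequalities are componentwise. A supremum or maximum over the empty set is $-\infty$.

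\section{Problem formulation} \label{sec: problem}
Let $G = (N, A)$ be a directed network containing an $s$--$t$ path, and let $Y \subseteq \{0,1\}^{|A|}$ be the set of binary unit flows from $s$ to $t$. The cost vector $\mathbf{c} = (c_a)_{a \in A}$ is random. For each arc $a$ we are given numbers $0 \leq l_a \leq u_a < \infty$, intervals $[l^{(i)}_a, u^{(i)}_a] \subseteq [l_a, u_a]$ and bounds $0 \leq \underline{q}^{(i)}_a \leq \overline{q}^{(i)}_a \leq 1$, where $i \in \mathcal{D}_a := \{1, \ldots, D_a\}$. Put
\[
\tQ_a := \Big\{\Q_a \in \mathcal{Q}_0(\R): \ \underline{q}^{(i)}_a \leq \Q_a\{l^{(i)}_a \leq c_a \leq u^{(i)}_a\} \leq \overline{q}^{(i)}_a \quad \forall i \in \mathcal{D}_a\Big\}.
\]
The constraint with $i = D_a$ is the \textit{support constraint}: its interval is $[l_a, u_a]$ and both of its bounds equal $1$. Given a matrix $\mathbf{B}$ and a vector $\mathbf{b}$, the ambiguity sets without and with expectation constraints are
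\[
\tQ := \big\{\Q \in \mathcal{Q}_0(\R^{|A|}): \ \Q_a \in \tQ_a \ \ \forall a \in A\big\}, \qquad
\mathcal{Q} := \big\{\Q \in \tQ: \ \E_{\Q}\{\mathbf{B}\mathbf{c}\} \leq \mathbf{b}\big\}.
\]
The \textit{distributionally robust shortest path problem} is
\begin{equation} \label{F1} \tag{\textbf{F1}}
\min_{\mathbf{y} \in Y} \ \sup_{\Q \in \mathcal{Q}} \ \E_{\Q}\{\mathbf{c}^\top \mathbf{y}\}.
\end{equation}
Throughout, each $\tQ_a$ is nonempty, so that we may define
\begin{equation} \label{eq: bounds}
M_a := \big\{\E_{\Q_a}\{c_a\}: \ \Q_a \in \tQ_a\big\}, \qquad c^{min}_a := \inf M_a, \qquad c^{max}_a := \sup M_a.
\end{equation}

Two further assumptions are made in \cite{Ketkov2021}. Assumption \textbf{A1} asks that the probability constraints with $\underline{q}^{(i)}_a < \overline{q}^{(i)}_a$ can be met strictly. Assumption \textbf{A2} asks that, for each arc, no left endpoint of an interval is also a right endpoint. We use neither. Also, the infima and suprema in (\ref{F1}) and (\ref{eq: bounds}) are written there as minima and maxima; Example~\ref{example} explains the change.

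\section{Model without expectation constraints} \label{sec: without}
In this section we solve
\begin{equation} \label{F1'} \tag{\textbf{F1}$^\prime$}
\min_{\mathbf{y} \in Y} \ \sup_{\Q \in \tQ} \ \E_{\Q}\{\mathbf{c}^\top \mathbf{y}\}.
\end{equation}
The objective depends on $\Q$ only through its mean, so we first identify the attainable means.

\begin{lemma} \label{lemma1}
For each $a \in A$ we have $(c^{min}_a, c^{max}_a) \subseteq M_a \subseteq [c^{min}_a, c^{max}_a]$. Moreover,
\[
\big\{\E_{\Q}\{\mathbf{c}\}: \ \Q \in \tQ\big\} = \prod_{a \in A} M_a.
\]
\end{lemma}
\begin{proof}
A mixture of two members of $\tQ_a$ belongs to $\tQ_a$, and its mean is the same mixture of their means. Thus $M_a$ is an interval, which is the first claim. For the second, the marginals of any $\Q \in \tQ$ lie in the sets $\tQ_a$. Conversely, the product of any distributions $\Q_a \in \tQ_a$, $a \in A$, lies in $\tQ$.
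\end{proof}

Next, we compute the endpoints of $M_a$. Fix $a \in A$. Let $l_a = x_0 < \dots < x_k = u_a$ be the distinct endpoints of its intervals, and put $\Delta_j := x_j - x_{j-1}$. Introduce two nodes for each endpoint, listed in the order
\[
x_0^-, \ x_0^+, \ x_1^-, \ x_1^+, \ \ldots, \ x_k^-, \ x_k^+ =: o.
\]
The \textit{tail vector} $p$ of a distribution $\Q_a$ is given by
\[
p(x_j^-) := \Q_a\{c_a \geq x_j\}, \qquad p(x_j^+) := \Q_a\{c_a > x_j\}.
\]
The $i$-th interval has probability $p(v_i) - p(w_i)$, where $v_i := (l^{(i)}_a)^-$ and $w_i := (u^{(i)}_a)^+$. Hence the tail vector of any $\Q_a \in \tQ_a$ satisfies $p(o) = 0$ and
\begin{subequations} \label{eq: potential}
\begin{align}
& p(w) \leq p(v) && \text{if $w$ directly follows $v$ in the list}, \label{eq: monotone}\\
& p(w_i) \leq p(v_i) - \underline{q}^{(i)}_a, \quad p(v_i) \leq p(w_i) + \overline{q}^{(i)}_a && \text{for all } i \in \mathcal{D}_a. \label{eq: interval}
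\end{align}
\end{subequations}
Call any real solution of (\ref{eq: potential}) with $p(o) = 0$ a \textit{potential}.

Each inequality in (\ref{eq: potential}) has the form $p(w) \leq p(v) + \ell$. Let $H_a$ be the network that has an arc $(v, w)$ of length $\ell$ for each of them, and let $d(v, w)$ be the distance from $v$ to $w$ in $H_a$. This network is strongly connected: the arcs from (\ref{eq: monotone}) run through the whole list, and the support constraint gives an arc from $o$ back to $x_0^-$.

\begin{lemma} \label{lemma2}
The network $H_a$ has no negative cycle, and
\begin{equation} \label{eq: formula}
c^{min}_a = l_a - \sum_{j = 1}^k \Delta_j \, d(x_j^-, o), \qquad
c^{max}_a = l_a + \sum_{j = 1}^k \Delta_j \, d(o, x_{j-1}^+).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Q_a \in \tQ_a$ have tail vector $p$. Summing (\ref{eq: potential}) along a walk from $v$ to $w$ shows that its length is at least $p(w) - p(v)$. So there is no negative cycle, all distances are finite, and
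\[
\underline{p}(v) := -d(v, o) \ \leq \ p(v) \ \leq \ d(o, v) =: \overline{p}(v) \qquad \text{for every node } v.
\]
For $z \in (x_{j-1}, x_j)$ we have $p(x_j^-) \leq \Q_a\{c_a > z\} \leq p(x_{j-1}^+)$. Define
\[
L(p) := l_a + \sum_{j=1}^k \Delta_j \, p(x_j^-), \qquad U(p) := l_a + \sum_{j=1}^k \Delta_j \, p(x_{j-1}^+).
\]
Then the identity $\E_{\Q_a}\{c_a\} = l_a + \int_{l_a}^{u_a} \Q_a\{c_a > z\} \, \mathrm{d}z$ gives
\[
L(\underline{p}) \leq L(p) \leq \E_{\Q_a}\{c_a\} \leq U(p) \leq U(\overline{p}).
\]
The outer terms are the right-hand sides in (\ref{eq: formula}). It remains to show that they can be approached.

Let $p$ now be any potential and let $\theta \in (0, 1)$. Put mass $p(x_j^-) - p(x_j^+)$ at $x_j$ for $0 \leq j \leq k$, and mass $p(x_{j-1}^+) - p(x_j^-)$ at $x_{j-1} + \theta \Delta_j$ for $1 \leq j \leq k$. The masses are nonnegative by (\ref{eq: monotone}). They sum to $p(x_0^-) - p(o)$, which equals $1$ by (\ref{eq: interval}) with $i = D_a$. By telescoping, the resulting distribution has tail vector $p$, so it lies in $\tQ_a$ by (\ref{eq: interval}). Its tail probability equals $p(x_{j-1}^+)$ on the first fraction $\theta$ of $(x_{j-1}, x_j)$ and $p(x_j^-)$ on the rest. Hence its mean is $\theta \, U(p) + (1 - \theta) L(p)$.

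Finally, $\overline{p}$ and $\underline{p}$ are potentials. Indeed, $d(o, o) = 0$, and every arc $(v, w)$ of length $\ell$ satisfies $d(o, w) \leq d(o, v) + \ell$ and $d(v, o) \leq \ell + d(w, o)$. Taking $p = \overline{p}$ with $\theta \to 1$, and $p = \underline{p}$ with $\theta \to 0$, completes the proof.
\end{proof}

Recall the running times in a network with $n$ nodes and $m$ arcs. If there is no negative cycle, the Bellman--Ford algorithm finds all distances from one node in $O(nm)$ operations \cite{Bellman1958}. If the lengths are nonnegative, Dijkstra's algorithm finds a shortest path in $O(n^2 + m)$ operations~\cite{Dijkstra1959}.

\begin{theorem} \label{theorem1}
The vectors $\mathbf{c}^{min}$ and $\mathbf{c}^{max}$ can be computed with $O(\sum_{a \in A} D_a^2)$ arithmetic operations and comparisons, and (\ref{F1'}) can be solved with $O(|N|^2 + \sum_{a \in A} D_a^2)$ of them. For rational data both algorithms are strongly polynomial.
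\end{theorem}
\begin{proof}
The network $H_a$ has at most $4D_a$ nodes and $6D_a$ arcs. Two Bellman--Ford runs from $o$, one in $H_a$ and one in its reversal, give all the distances in (\ref{eq: formula}). By Lemma~\ref{lemma1} and $\mathbf{y} \geq \mathbf{0}$, the supremum in (\ref{F1'}) equals $(\mathbf{c}^{max})^\top \mathbf{y}$. Since $\mathbf{c}^{max} \geq \mathbf{0}$ and every $\mathbf{y} \in Y$ contains an $s$--$t$ path, Dijkstra's algorithm minimizes this function over $Y$. Every number computed is a signed sum of polynomially many products of at most two input numbers, so it has polynomial encoding length.
\end{proof}

\begin{example} \label{example}
Consider the arc from \cite[Example 2]{Ketkov2021} with support $[0, 100]$ and the constraint $\Q_a\{70 \leq c_a \leq 100\} \in [0, 0.1]$. It satisfies \textbf{A1} and \textbf{A2}. Here $d(o, 0^+) = 1$ and $d(o, 70^+) = 0.1$, so
\[
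c^{max}_a = 70 \times 1 + 30 \times 0.1 = 73,
\]
in agreement with \cite{Ketkov2021}. However, this value is not attained. We have $c_a \leq 70 + 30 \cdot \mathbf{1}\{c_a \geq 70\}$, with strict inequality on the event $\{c_a < 70\}$, whose probability is at least $0.9$. So every feasible mean is less than $73$. The distribution on $\{70, 100\}$ displayed in \cite{Ketkov2021} is a limit of feasible distributions, but it gives probability $1$ to $[70, 100]$. \hfill$\square$
\end{example}

\section{General case} \label{sec: general}
\subsection{Robust reformulation} \label{subsec: robust}
We now prove the main theorem. Case (\textit{i}) below is the statement of \cite{Ketkov2021} as written, where $c^{min}_a$ and $c^{max}_a$ are a minimum and a maximum. Case (\textit{ii}) does not require attainment. Its hypothesis is part of the model of \cite{Ketkov2021}, in which the true distribution belongs to $\mathcal{Q}$.

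\begin{theorem} \label{theorem2}
Let
\[
\mathcal{S} := \big\{\overline{\mathbf{c}} \in \R^{|A|}: \ \mathbf{c}^{min} \leq \overline{\mathbf{c}} \leq \mathbf{c}^{max}, \ \ \mathbf{B}\overline{\mathbf{c}} \leq \mathbf{b}\big\}.
\]
Suppose that (i) all the bounds in (\ref{eq: bounds}) are attained, or that (ii) $\mathcal{Q} \neq \emptyset$. Then $\mathcal{S}$ is the closure of $\mathcal{M} := \{\E_{\Q}\{\mathbf{c}\}: \Q \in \mathcal{Q}\}$. Consequently, (\ref{F1}) and the robust shortest path problem
\begin{equation} \label{F2} \tag{\textbf{F2}}
\min_{\mathbf{y} \in Y} \ \max_{\overline{\mathbf{c}} \in \mathcal{S}} \ \overline{\mathbf{c}}^\top \mathbf{y}
\end{equation}
have the same objective value at every $\mathbf{y} \in Y$, and hence the same optimal solutions.
\end{theorem}
\begin{proof}
By Lemma \ref{lemma1}, $\mathcal{M} = \{\mathbf{m} \in \prod_a M_a: \mathbf{B}\mathbf{m} \leq \mathbf{b}\}$. So $\mathcal{M}$ is contained in the closed set $\mathcal{S}$, with equality in case (\textit{i}).

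In case (\textit{ii}), fix $\mathbf{m} \in \mathcal{M}$, and let $\overline{\mathbf{c}} \in \mathcal{S}$ and $\varepsilon \in (0, 1)$. The point $\mathbf{z} := (1 - \varepsilon)\overline{\mathbf{c}} + \varepsilon \mathbf{m}$ satisfies $\mathbf{B}\mathbf{z} \leq \mathbf{b}$. Each $z_a$ either equals $m_a$ or lies strictly between $m_a$ and $\overline{c}_a$, so $z_a \in M_a$ by Lemma~\ref{lemma1}. Thus $\mathbf{z} \in \mathcal{M}$, and $\mathbf{z} \to \overline{\mathbf{c}}$ as $\varepsilon \to 0$.

The last claim holds because a linear function has the same supremum over a set and over its closure.
\end{proof}

The equivalence uses only Lemma \ref{lemma1}. Lemma \ref{lemma2} serves to compute $\mathcal{S}$, which takes strongly polynomial time by Theorem \ref{theorem1}.

\begin{remark}
The hypothesis of Theorem \ref{theorem2} cannot be dropped, even under \textbf{A1} and \textbf{A2}. Let $G$ consist of the single arc of Example \ref{example}, and impose $\E_{\Q}\{c_a\} \geq 73$. Then $\mathcal{Q} = \emptyset$, whereas $\mathcal{S} = \{73\}$. \hfill$\square$
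\end{remark}

\subsection{Solution approach and complexity} \label{subsec: mip}
The step from (\ref{F2}) to a MIP is the usual one, also taken in \cite{Ketkov2021}. We use linear programming duality in the following form \cite[Chapter 7]{Schrijver1986}: if the set on the right is nonempty, then
\[
\sup\{\mathbf{y}^\top \mathbf{z}: \ \mathbf{K}\mathbf{z} \leq \mathbf{h}\} = \inf\{\mathbf{h}^\top \boldsymbol{\pi}: \ \mathbf{K}^\top \boldsymbol{\pi} = \mathbf{y}, \ \boldsymbol{\pi} \geq \mathbf{0}\},
\]
and both sides are attained when they are finite.

\begin{theorem} \label{theorem3}
Under the hypothesis of Theorem \ref{theorem2}, problem (\ref{F1}) is equivalent to
\begin{equation} \label{F3} \tag{\textbf{F3}}
\begin{aligned}
\min_{\mathbf{y}, \boldsymbol{\lambda}, \boldsymbol{\mu}, \boldsymbol{\nu}} \quad & \mathbf{b}^\top \boldsymbol{\lambda} + (\mathbf{c}^{max})^\top \boldsymbol{\nu} - (\mathbf{c}^{min})^\top \boldsymbol{\mu} \\
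\text{\upshape s.t.} \quad & \mathbf{B}^\top \boldsymbol{\lambda} + \boldsymbol{\nu} - \boldsymbol{\mu} = \mathbf{y}, \qquad \boldsymbol{\lambda}, \boldsymbol{\mu}, \boldsymbol{\nu} \geq \mathbf{0}, \qquad \mathbf{y} \in Y.
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
For fixed $\mathbf{y} \in Y$, problem (\ref{F3}) is the dual of the inner linear program in (\ref{F2}). It has the feasible solution $\boldsymbol{\lambda} = \mathbf{0}$, $\boldsymbol{\mu} = \mathbf{0}$, $\boldsymbol{\nu} = \mathbf{y}$. So the two values agree, and Theorem \ref{theorem2} applies.
\end{proof}

\begin{remark}
As noted in \cite{Ketkov2021}, the general problem inherits $NP$-hardness from the two-scenario problem of Yu and Yang \cite{Yu1998}. Their reduction from \textsc{Partition} reads as follows in this model. Given positive integers $r_1, \ldots, r_n$, join $n$ pairs of parallel arcs $a_i, a'_i$ in series, where both arcs of pair $i$ have support $[0, r_i]$. Impose $\E\{c_{a_i} + c_{a'_i}\} = r_i$ and $\E\{c_{a_i}\}/r_i = \E\{c_{a_1}\}/r_1$. Then $\mathcal{S}$ consists of the vectors with $\overline{c}_{a_i} = \theta r_i$ and $\overline{c}_{a'_i} = (1 - \theta) r_i$ for a common $\theta \in [0, 1]$. The path that uses $a_i$ exactly for $i \in I$ has worst-case cost $\max\{\sum_{i \in I} r_i, \sum_{i \notin I} r_i\}$. So the optimal value is $\frac{1}{2}\sum_i r_i$ if and only if an equal partition exists. \hfill$\square$
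\end{remark}

\section{Conclusion} \label{sec: conclusion}
We have proved the three theorems of Ketkov~et~al.~\cite{Ketkov2021} without moment duality, without a linear programming algorithm, and without Assumptions \textbf{A1} and \textbf{A2}. The robust reformulation holds because the marginal constraints are preserved by mixing and the marginals can be chosen separately. It is easy to compute because bounds on the probabilities of intervals are difference constraints on the tail probabilities.

The structure of $Y$ is not used in Theorem \ref{theorem2}, so, as in \cite{Ketkov2021}, the result applies to any combinatorial problem with a linear objective. The same proof also allows each $\tQ_a$ to be any nonempty convex family of distributions on $[l_a, u_a]$. Only the computation of the bounds in Lemma \ref{lemma2} depends on the events being intervals. It would be interesting to know which other families of events admit a formula like (\ref{eq: formula}).

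\end{document}
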